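# A Gumbel Law on the Likelihood Scale for Kernel Quantile Regression over All Quantile Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an i.i.d. sample $(X_i,Y_i)$ with $X_i\in\mathbb R^d$, the conditional $p$-quantile curves $l_p(x)$, and their kernel smoothers with bandwidth $h$. The classical Gumbel law for the maximal deviation concerns one fixed level $p$. We measure the deviation by the signed root of a truncated Cramér transform and prove a Gumbel law for its maximum over $x\in[0,1]^d$ and all $0<p<1$. The law also holds for any set of levels that is not concentrated in the extreme tails, with an explicit centring. We assume a Lipschitz, piecewise smooth kernel, a positive Lipschitz design density, and tail-weighted smoothness of the conditional distribution. Under enough smoothness the bandwidth need only satisfy $nh^d/\log n\to\infty$ and $nh^{d+4}/\log n\to0$. This includes the mean-square optimal order, at which the bias enters the centring. With undersmoothing we obtain an asymptotically exact band for all quantile curves that requires no density estimate. The law carries over to the standardised error of the smoother if the conditional density is regular and $nh^dp(1-p)$ is polynomially large.

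*Keywords:* Quantile Regression; Confidence Band; Extreme Quantiles; Kernel Smoothing; Change of Measure

*JEL classification:* C12; C14; C21

## 1 Introduction

Quantile regression is used when a covariate may act differently on different parts of a distribution. Questions about inequality or risk compare many quantile curves, and the levels of interest are often chosen after the data have been seen. A confidence statement should then hold for all levels together, including those in the tails.

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. in $\mathbb R^d\times\mathbb R$, with design density $f_X$ and conditional cdf $F(y|x)$. Put $l_p(x)=\inf\{y:F(y|x)\ge p\}$ and $J=[0,1]^d$. For a kernel $K$ define
$$w_i(x)=K\{(x-X_i)/h\},\qquad S_n(x,y)=\sum_{i=1}^n w_i(x)\mathbf 1(Y_i\le y).$$
The quantile smoother $l_{n,p}(x)$ minimises the kernel-weighted check function of Koenker and Bassett (1978). Equivalently, it is a point at which $S_n(x,\cdot)$ passes the value $p\sum_iw_i(x)$.

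Härdle and Song (2008, 2010), building on Bickel and Rosenblatt (1973), showed that
$$\mathrm P\Big((2\delta\log n)^{1/2}\Big[\sup_{x\in J}r(x,p)|l_{n,p}(x)-l_p(x)|/\lambda(K)^{1/2}-d_n\Big]\le z\Big)\to\exp(-2e^{-z})\tag{1}$$
for $d=1$, one fixed $p$, and $h=n^{-\delta}$ with $1/5<\delta<1/3$. Here $\lambda(K)=\int K^2$, $d_n$ is a centring constant, and
$$r(x,p)=f\{l_p(x)|x\}\,[nh^df_X(x)/\{p(1-p)\}]^{1/2}.$$

For a fixed level, bands have since been obtained for nonstationary time series (Zhou, 2010), by the bootstrap (Song et al., 2012), for local polynomials (Sabbah, 2014) and for several covariates (Chao et al., 2017). Qu and Yoon (2015) let $p$ vary over a compact subinterval of $(0,1)$ at a given $x$. Closest to our aim are Belloni et al. (2019). Their series bands are simultaneous in $(x,p)$, with $p$ again in a compact subinterval and with simulated critical values. Daouia et al. (2013) allow $p$ to approach an endpoint, but work pointwise in $x$.

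Without covariates the whole range $0<p<1$ is well understood. See Eicker (1979) and Jaeschke (1979), and for the likelihood scale Berk and Jones (1979), Owen (1995) and Jager and Wellner (2007). We know of no published counterpart for regression.

In regression one cannot simply divide by the standard deviation. At a level of order $1/n$, a single observation moves $S_n$ by the order of $h^{-d/2}$ standard deviations. Following the idea of Berk and Jones, we use instead
$$\kappa(\theta;x,p)=\sum_i\log\{1-p+pe^{\theta w_i(x)}\},$$
$$Z(S;x,p)=\operatorname{sign}\Big\{S-p\sum_iw_i(x)\Big\}\Big[2\max_{|\theta|\le1}\{\theta S-\kappa(\theta;x,p)\}\Big]^{1/2},$$
$$Z_n(x,p)=Z\big[S_n\{x,l_p(x)\};x,p\big].\tag{2}$$
The function $Z$ is continuous and increasing in $S$.

Let $a=\{2d\log(1/h)\}^{1/2}$. Under the regularity conditions of Section 2, with negligible bias and $nh^d/\log n\to\infty$, we prove
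$$\mathrm P\Big[a\Big\{\sup_{x\in J}\sup_{0<p<1}|Z_n(x,p)|-a\Big\}-\log\Big\{C_Ka^{d+1}\log\frac{nh^d}{\log n}\Big\}\le z\Big]\to\exp(-2e^{-z}),\tag{3}$$
where $C_K$ depends only on the kernel. This is one case of a theorem for general sets of levels, which also allows a non-negligible bias. Its one-level case gives (1) for Lipschitz kernels. Kernels with jumps are not covered.

The proof uses no strong approximation. We combine the double sum method of Pickands (1969) with a change of measure, as in Rabinowitz and Siegmund (1997), Siegmund and Yakir (2000) and Nardi et al. (2008). Related work includes Chan and Lai (2006) on asymptotically Gaussian fields, Hüsler (1990) on moving boundaries and Piterbarg (2004) on grids. The required local limit theorem is obtained by splitting the sample and applying the one-dimensional Berry–Esseen inequality. This is what allows effective sample sizes just above $\log n$.

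Section 2 states the results and Section 3 proves them. Section 4 checks the assumptions in location–scale models and gives a specification test.

## 2 Results

Write
$$N=nh^d,\quad s(p)=\log\frac p{1-p},\quad V(p)=Np(1-p),\quad\sigma^2(x,p)=V(p)f_X(x)\lambda(K),$$
$$\Sigma=\lambda(K)^{-1}\int\nabla K\,\nabla K^\top,\qquad C_K=(2\pi)^{-(d+1)/2}(\det\Sigma)^{1/2}.$$
The standardised bias is
$$b_n(x,p)=n\,\mathsf E\big(w_1(x)[F\{l_p(x)|X_1\}-p]\big)/\sigma(x,p).$$
Let $\zeta(\tau)=W(\tau)-|\tau|/2$, where $W$ is a two-sided Wiener process. The effective number of levels in a set $B\subset(0,1)$ is
$$\Theta_n(B)=\mathsf E\sup_{p\in B}\exp[\zeta\{a^2s(p)\}],\qquad\Theta_n(\emptyset)=0.$$

The levels of interest form nonrandom sets $T_n\subset(0,1)$. We put $T_n^\circ=\{p\in T_n:V(p)\ge\log n\}$. Let $T\subset(0,1)$ be a fixed open interval containing every level within some fixed $s$-distance of the sets $T_n$. The choice $T=(0,1)$ is always possible. We assume the following.

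**(A1)** $K$ is a Lipschitz probability density on $\mathbb R^d$ with compact support. It is continuously differentiable outside a closed null set.

**(A2)** $f_X$ is Lipschitz and bounded away from zero on a neighbourhood of $J$.

**(A3)** $N/\log n\to\infty$, and $h\le n^{-\delta}$ for some $\delta>0$.

**(A4)** There is a constant $C_0$ such that, for $x\in J$ and $p\in T$,
$$|F\{l_p(x)|x'\}-p|\le\eta\,p(1-p)\quad\text{whenever}\quad\eta:=C_0|x-x'|\{1+|s(p)|\}^{C_0}\le1 .$$

**(A5)** On $J\times\{p\in T:V(p)\ge\log n\}$ we have $\sup|b_n|=o(a)$. On the same set, $a|b_n(x,p)-b_n(x',p')|\to0$ uniformly over $|x-x'|\le h$ and $|s(p)-s(p')|\le a^{-2}$.

**(A6)** $T_n^\circ\neq\emptyset$ for large $n$, and for every $R>1$,
$$\Theta_n(\{p\in T_n:R^{-1}\le V(p)/\log n\le R\})=o\{\Theta_n(T_n^\circ)\}.$$

Assumption (A1) admits the triangular, Epanechnikov and quartic kernels. The first part of (A3) is the usual condition for uniform consistency of kernel estimators. If $T$ stays away from 0 and 1, then (A4) is a Lipschitz condition in the covariate. No conditional density is needed.

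Assumption (A5) follows from smoothness. Let $K$ be symmetric and put
$$\Gamma(x',x,p)=f_X(x')[F\{l_p(x)|x'\}-p]/\{p(1-p)\}^{1/2},$$
so that $b_n=[N/\{f_X(x)\lambda(K)\}]^{1/2}\int K(v)\Gamma(x-hv,x,p)\,dv$. Taylor's formula gives two sufficient conditions.

- If the Hessian of $\Gamma$ in $x'$ is bounded for $x'$ near $x$, then $b_n=O(N^{1/2}h^2)$. Hence $nh^{d+4}\log n\to0$ implies $a\sup|b_n|\to0$, and so (A5).
- If this Hessian is also Lipschitz in $(x',x,s(p))$, the differences in (A5) are $O(N^{1/2}h^2a^{-2})$. Then $nh^{d+4}/\log n\to0$ is enough.

Assumption (A6) holds for arbitrary sets with $\inf_{T_n}V/\log n\to\infty$. By Lemma 3.1 it also holds for $T_n=(0,1)$, and we have the following values.

| $T_n$ | $\Theta_n(T_n^\circ)$, up to a factor $1+o(1)$ |
|---|---|
| one level $p_n$ with $V(p_n)/\log n\to\infty$ | $1$ |
| $k$ fixed levels | $k$ |
| fixed $[p_1,p_2]$, $0<p_1<p_2<1$ | $a^2\{s(p_2)-s(p_1)\}/2$ |
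| $(0,1)$ | $a^2\log(N/\log n)$ |

Define
$$\Lambda_n(u)=C_Kh^{-d}a^{d-1}\sum_{\epsilon=\pm1}\int_J\mathsf E\sup_{p\in T_n^\circ}\exp\Big[\zeta\{a^2s(p)\}-\tfrac12\{u-\epsilon b_n(x,p)\}^2\Big]dx .$$

**THEOREM 2.1** *Assume (A1)–(A6). For large $n$ the equation $\Lambda_n(u)=2$ has exactly one root $u_n\ge a/2$. It satisfies $u_n/a\to1$, and for every real $z$,*
$$\mathrm P\Big[a\Big\{\sup_{x\in J,\,p\in T_n}|Z_n(x,p)|-u_n\Big\}\le z\Big]\to\exp(-2e^{-z}).\tag{4}$$
*If $a\sup|b_n|\to0$, then*
$$u_n=a+a^{-1}\log\{C_Ka^{d-1}\Theta_n(T_n^\circ)\}+o(a^{-1}).\tag{5}$$

Taking $T_n=(0,1)$ gives (3). To pass to the error of the smoother we need a density.

**(A7)** On $T$, the map $p\mapsto l_p(x)$ has derivative $1/f\{l_p(x)|x\}$, and $\log f\{l_p(x)|x\}$ is Lipschitz in $s(p)$, uniformly in $x\in J$.

**THEOREM 2.2** *Assume (A1)–(A5), (A7), and $\inf_{T_n}V\ge n^\gamma$ for some $\gamma>0$, with $T_n\ne\emptyset$. Then*
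$$\sup_{x\in J,\,p\in T_n}\big|r(x,p)\{l_{n,p}(x)-l_p(x)\}/\lambda(K)^{1/2}+Z_n(x,p)\big|=o_{\mathrm P}(a^{-1}).$$
*Hence (4) holds with $r|l_{n,p}-l_p|/\lambda(K)^{1/2}$ in place of $|Z_n|$.*

For $d=1$ and one fixed level, the first sufficient condition for (A5) gives (1) for all $1/5<\delta<1$, with $d_n=a+a^{-1}\log\{\Sigma^{1/2}/(2\pi)\}$. (Härdle and Song (2008) print $\Sigma/2$ in place of $\Sigma^{1/2}$.)

The second sufficient condition covers $\delta=1/5$. For one level, the bias multiplies $\Lambda_n(u)$ by $\int_J\cosh(ub_n)e^{-b_n^2/2}dx$. If $b_n$ converges uniformly to a continuous function that is not identically zero, this factor diverges for $u\sim a$. The probability in (1) then tends to zero, while (4) remains valid.

We obtain a band by inverting $S_n(x,\cdot)$, as Woodruff (1952) did for a single quantile.

**COROLLARY 2.1** *Assume (A1)–(A6). Let $\hat b_n$ satisfy $a\sup_{J\times T_n^\circ}|\hat b_n-b_n|\to0$ in probability; one may take $\hat b_n=0$ if $a\sup|b_n|\to0$. Let $\hat u_n$ be the corresponding root, and for $0<\alpha<1$ put*
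$$u=\hat u_n+a^{-1}\{\log2-\log|\log(1-\alpha)|\},$$
$$\underline l_p(x)=\inf\{y:Z[S_n(x,y);x,p]\ge-u\},\qquad\overline l_p(x)=\inf\{y:Z[S_n(x,y);x,p]>u\}.$$
*Then*
$$\mathrm P\{\underline l_p(x)\le l_p(x)<\overline l_p(x)\ \text{for all }x\in J,\ p\in T_n\}\to1-\alpha .$$
*Under (A7), uniformly over $x\in J$ and the levels in $T_n$ with $V(p)\ge n^\gamma$, the endpoints equal*
$$l_{n,p}(x)\pm\{u+o_{\mathrm P}(a^{-1})\}\lambda(K)^{1/2}/r(x,p).$$

At such levels, and with negligible bias, covering all curves instead of one widens the band only by a factor $1+O(\log\log n/\log n)$. At extreme levels an endpoint may be infinite.

For the proofs we may write $Y_i=l_{U_i}(X_i)$, with $U_i$ i.i.d. uniform and independent of the design. Then $Y_i\le y$ exactly when $U_i\le F(y|X_i)$. Put
$$S^0(x,p)=\sum_iw_i(x)\mathbf 1(U_i\le p),\qquad Z^0(x,p)=Z\{S^0(x,p);x,p\}.$$
The main step is a boundary crossing formula for this field.

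**LEMMA 2.1** *Assume (A1)–(A3), and let $T_n^*\subset(0,1)$ satisfy $\inf_{T_n^*}V/\log n\to\infty$. Let $t^{\pm}(x,p)$ be nonrandom functions on $J\times T_n^*$ with $2t^\pm/a^2\to1$ uniformly. Suppose that, for every $R$, their oscillation over $|x-x'|\le h$, $|s(p)-s(p')|\le R/a^2$ tends to zero. If*
$$\Lambda=C_Kh^{-d}a^{d-1}\sum_{\epsilon=\pm1}\int_J\mathsf E\sup_{p\in T_n^*}\exp[\zeta\{a^2s(p)\}-t^\epsilon(x,p)]\,dx$$
*is bounded, then*
$$\mathrm P\big\{\epsilon Z^0\le(2t^\epsilon)^{1/2}\text{ on }J\times T_n^*\text{ for }\epsilon=\pm1\big\}=e^{-\Lambda}+o(1).$$

## 3 Proof

The positive constants $c,C$ do not depend on $n,x,p$, and $\asymp$ means that a ratio lies between two such constants. By (A3), $a^2\asymp\log n$. Note also that $e^{-a^2/2}=h^d$.

Let $G$ be standard normal in $\mathbb R^d$ and independent of $\zeta$. Put
$$D_\infty(v,\tau)=v^\top\Sigma^{1/2}G-\tfrac12v^\top\Sigma v+\zeta(\tau),\qquad\mathcal H(\mathcal A)=\mathsf E\sup_{\mathcal A}e^{D_\infty}.$$
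The matrix $\Sigma$ is positive definite because $K$ has compact support. We begin with standard facts about this field; compare Pickands (1969) and Brown and Resnick (1977).

**LEMMA 3.1** *Let $g\ge0$ be a bounded function on a bounded set $B\subset\mathbb R$.*

*(i) $\mathsf E\sup_Bge^\zeta$ is unchanged if $\zeta$ is replaced by $\zeta(\cdot-\tau_0)$.*

*(ii) For disjoint finite sets $B_j\subset B$,*
$$0\le\sum_j\mathsf E\max_{B_j}ge^\zeta-\mathsf E\max_{\cup B_j}ge^\zeta\le\sum_{j\ne k}\sum_{\tau\in B_j,\,\tau'\in B_k}g(\tau)e^{-|\tau-\tau'|/8}.$$
*Moreover $\mathsf E\sup_Bge^\zeta\asymp\sum_{j\in\mathbb Z}\sup_{B\cap[j,j+1)}g$, with absolute constants.*

*(iii) As $R\to\infty$, $\mathsf E\sup_{[0,R]}e^\zeta\sim R/2$. Also $\mathcal H([0,R]^d\times B)\sim(2\pi)^{1/2}C_KR^d\,\mathsf E\sup_Be^\zeta$, uniformly in $B$.*

**Proof.** Under the measure $e^{\zeta(\tau_0)}d\mathrm P$, the process $\zeta-\zeta(\tau_0)$ has the law of $\zeta(\cdot-\tau_0)$. This gives (i).

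For nonnegative $y_j$ we have $0\le\sum y_j-\max y_j\le\sum_{j<k}(y_jy_k)^{1/2}$. Together with $\mathsf Ee^{\{\zeta(\tau)+\zeta(\tau')\}/2}=e^{-|\tau-\tau'|/8}$, this gives the inequality in (ii). The upper bound in the second claim follows from (i). For the lower bound, pick a near-maximiser of $g$ in each unit interval. Keep the heaviest residue class of intervals modulo a large fixed integer, and apply the inequality to these single points.

The first part of (iii) follows by integrating
$$\mathrm P\Big(\sup_{[0,R]}\zeta>y\Big)=\Phi\{-(y+R/2)/R^{1/2}\}+e^{-y}\Phi\{(R/2-y)/R^{1/2}\}$$
against $e^y\,dy$ over $y>0$. In the second part the expectation factorises, and the factor involving $G$ is
$$(2\pi)^{-d/2}\int\exp\{-\tfrac12\operatorname{dist}^2(y,\Sigma^{1/2}[0,R]^d)\}\,dy\sim(2\pi)^{-d/2}(\det\Sigma)^{1/2}R^d.\qquad\square$$

**The design.** For rational $\beta,\eta\in(0,1]$, count the points $X_i$ with $i\le\beta n$ in lattice cubes of side $\eta h$ near $J$. By Bernstein's inequality, all counts are within a factor $1\pm\eta$ of their means, except with probability $Cne^{-cN}$. This is summable. So almost every design sequence has the following property.

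**(D)** If $x_n\to x\in J$ along a subsequence and $0<\beta\le1$, then $N^{-1}\sum_{i\le\beta n}\delta_{(x_n-X_i)/h}$ converges vaguely to $\beta f_X(x)$ times Lebesgue measure.

By (A1), this convergence also applies to products of $K$ and its difference quotients. Indeed these are bounded and converge locally uniformly off a closed null set. Until the end of the proof of Lemma 2.1 we condition on a design satisfying (D).

**The tilt.** The second derivative of $y\mapsto\log(1-p+pe^y)$ is $\omega\{s(p)+y\}$, where $\omega(s)=e^s/(1+e^s)^2$ and $|(\log\omega)'|\le1$. Hence, for $|\theta|\le1$,
$$\kappa''(\theta)=e^{O(|\theta|)}p(1-p)\sum_iw_i^2\asymp V,\tag{6}$$
$$L(\theta):=\theta\kappa'(\theta)-\kappa(\theta)=\sum_i\int_0^{\theta w_i}y\,\omega\{s(p)+y\}\,dy\asymp\theta^2V.\tag{7}$$

Fix $c_0>0$. Let $V(p)\ge c_0\log n$, $a/2\le u\le2a$ and $t=u^2/2$. Then $Z(S;x,p)>u$ exactly when
$$S>q(u):=\min_{0<\theta\le1}\{t+\kappa(\theta)\}/\theta .$$
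The function being minimised has derivative $\{L(\theta)-t\}/\theta^2$. So the minimiser $\theta(x,p,t)$ solves $L(\theta)=t$, or equals 1 if $L(1)<t$. In both cases
$$\theta^2V\asymp a^2,\qquad q'(u)=u/\theta\asymp V^{1/2},\qquad\{Z^0>u\}=\{\theta S^0-\kappa(\theta)>t\}.\tag{8}$$
The event $Z^0<-u$ is described in the same way, with $-1\le\theta<0$.

We use the Berry–Esseen inequality in the following form. If independent centred summands are bounded by $b$ and their sum has variance $B^2$, then its cdf differs from the corresponding normal cdf by at most $Cb/B$. In particular, if $b\le C$ and $B\ge ca$, every unit interval has probability at most $C/a$.

**LEMMA 3.2** *Fix $R$ and $\epsilon=\pm1$. Let $x_0\in J$, $p_0$, $t\sim a^2/2$ and $\emptyset\ne\mathcal A\subset[0,R]^{d+1}$ depend on $n$ in any way. Identify $(v,\tau)$ with the pair $(x,p)$ given by $x=x_0+hv/a$ and $s(p)=s(p_0)+\tau/a^2$. Put $\pi_n=\mathrm P\{\sup_{\mathcal A}\epsilon Z^0>(2t)^{1/2}\}$.*

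*(a) If $V(p_0)\ge c_0\log n$, then $\pi_n\le Ca^{-1}e^{-t}$ for large $n$, where $C$ may depend on $R$ and $c_0$.*

*(b) If $V(p_0)/\log n\to\infty$, then $\pi_n\sim(2\pi)^{-1/2}a^{-1}e^{-t}\,\mathcal H(\mathcal A)$.*

Since the sequences are arbitrary, both statements hold uniformly.

**Proof.** We take $\epsilon=1$; the other case differs only in the sign of the tilt. Passing to subsequences, assume that $x_0$ converges and that the closure of $\mathcal A$ converges in the Hausdorff metric. Put
$$\theta=\theta(x_0,p_0,t),\qquad\ell(x,p)=\theta S^0(x,p)-\kappa(\theta;x,p),\qquad\ell_0=\ell(x_0,p_0).$$
In case (b) we have $\theta\to0$, $L(\theta;x_0,p_0)=t$ and $\theta^2\sigma^2(x_0,p_0)\sim a^2$.

*Step 1: one tilt serves the whole cube.* Let $\Delta$ be the supremum of $|L(\theta;x,p)-L(\theta;x_0,p_0)|$ over $[0,R]^{d+1}$. By (7), the change in $p$ contributes $O(1)$. The change in $x$ contributes
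$$\tfrac12\theta^2p_0(1-p_0)\sum_i\{w_i^2(x)-w_i^2(x_0)\}e^{O(\theta)}.$$
This is $O(a)$. In case (b) it is $o(a)$, by (D) and $\int K\nabla K=0$.

Let $\theta_1=\theta(x,p,t)$, so that $\theta_1\asymp\theta$. Between $\theta$ and $\theta_1$ we have $|L(\cdot;x,p)-t|\le\Delta$, also when one of them equals 1. Since $L'\asymp\theta V$ there, $|\theta_1-\theta|\le C\Delta/(\theta V)$. Integrating $\{L(y)-t\}/y^2$ between the two points gives
$$0\le t+\kappa(\theta;x,p)-\theta q\le C\Delta^2/a^2=:e_n ,$$
where $q$ is the threshold at $(x,p)$. Put $D=\ell-\ell_0$ and $m=\sup_{\mathcal A}D$. Then
$$\mathrm P(\ell_0+m>t)\le\pi_n\le\mathrm P(\ell_0+m>t-e_n),\tag{9}$$
with $e_n=O(1)$ in case (a) and $e_n=o(1)$ in case (b).

*Step 2: the local field.* Under $d\mathrm Q=e^{\ell_0}d\mathrm P$ the $U_i$ are independent, with densities $e^{O(\theta)}$. Up to a nonrandom function, $D$ is the sum of
$$D_i=\theta\{w_i(x)-w_i(x_0)\}\{\mathbf 1(U_i\le p_0)-p_0\}+\theta w_i(x)\mathbf 1(p_0<U_i\le p).$$
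Only $O(N)$ indices contribute. If $p_R$ is the level corresponding to $\tau=R$, these terms have envelopes
$$F_i=C\theta\big\{a^{-1}|\mathbf 1(U_i\le p_0)-p_0|+\mathbf 1(p_0<U_i\le p_R)\big\}.$$
We have $F_i\le C\theta$ and $\sum\mathsf E_{\mathrm Q}F_i^2\le C\theta^2V/a^2\le C$.

Each $D_i$ is Lipschitz in $v$ with constant $F_i$, and it depends on $\tau$ through a monotone indicator. So for any weights $\alpha_i\ge0$, the vectors $(\alpha_iD_i)_i$ can be covered by $C\eta^{-d-2}$ Euclidean balls of radius $\eta(\sum\alpha_i^2F_i^2)^{1/2}$. The array is therefore manageable in the sense of Pollard (1990).

Given the $U_i$, the supremum of a symmetrised sum over an index set $I$ thus has sub-Gaussian norm at most $C(\sum_IF_i^2)^{1/2}$ (Pollard, 1990, Theorem 3.5). Let $\bar D^I$ be the $\mathrm Q$-centred sum over $I$, and let $\|\cdot\|$ be the supremum over the cube. Symmetrisation gives, for every $k>0$,
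$$\mathsf E_{\mathrm Q}\|\bar D^I\|\le C\Big(\sum_I\mathsf E_{\mathrm Q}F_i^2\Big)^{1/2},\qquad\mathsf E_{\mathrm Q}e^{k\|\bar D^I\|}\le C\,\mathsf E_{\mathrm Q}e^{Ck^2\sum F_i^2}\le C_k.\tag{10}$$
The last inequality holds because the $F_i^2$ are independent and bounded, with bounded total mean. Write $\bar D$ for the full centred sum. Since $\mathsf E_{\mathrm Q}e^D=1$,
$$\mathsf E_{\mathrm Q}D=-\log\mathsf E_{\mathrm Q}e^{\bar D}\le0.\tag{11}$$

Now consider case (b). By (D), the covariance of $\bar D$ tends to $v^\top\Sigma v'+\min(\tau,\tau')$. The sums of second moments of the increments of the $D_i$ converge uniformly to the corresponding increment variances. Also $\operatorname{Var}_{\mathrm Q}(\ell_0/a)\to1$. The covariance of $\ell_0/a$ with the first part of $\sum D_i$ tends to $\int K\,v^\top\nabla K/\lambda(K)=0$, and with the second part it is $O(1/a)$.

As $\max F_i\to0$, the functional central limit theorem for manageable arrays applies (Pollard, 1990, Theorem 10.6). Thus $\bar D$ converges weakly in the uniform norm to $v^\top\Sigma^{1/2}G+W(\tau)$, and $(\ell_0-t)/a$ converges jointly with it to an independent standard normal variable. The centred sums over $i>\beta n$ behave in the same way, with covariances multiplied by $1-\beta$. By (10) and (11), $\mathsf E_{\mathrm Q}D\to-(v^\top\Sigma v+\tau)/2$ uniformly.

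*Step 3: proof of (a).* Split the sample into its first and second halves. If $\|\bar D\|>y$, then the sum over one half has norm above $y/2$. Condition on that half and apply the Berry–Esseen bound to the contribution of the other half to $\ell_0$. By (10), for every unit interval $\mathcal I$ and $y\ge0$,
$$\mathrm Q(\ell_0\in\mathcal I,\ \|\bar D\|\ge y)\le Ca^{-1}e^{-2y}.$$
For any $t'$,
$$\mathrm P(\ell_0+m>t')=e^{-t'}\,\mathsf E_{\mathrm Q}\big[e^{-(\ell_0-t')};\ \ell_0-t'+m>0\big].\tag{12}$$
By (11), $m\le\|\bar D\|$. So the event $k\le\ell_0-t'<k+1$ contributes at most $Ca^{-1}e^{-|k|}$ to this expectation. Summing over $k\in\mathbb Z$ and using (9) proves (a).

*Step 4: proof of (b).* Let $m_\infty$ be the supremum of $D_\infty$ over the limit set. We claim that, for a bounded interval $\mathcal I$ and a bounded Lipschitz function $g$,
$$a\,\mathsf E_{\mathrm Q}[g(m);\ \ell_0-t\in\mathcal I]\to(2\pi)^{-1/2}|\mathcal I|\,\mathsf Eg(m_\infty).\tag{13}$$

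Fix $0<\beta<1/2$. Mark centred sums over $i\le\beta n$ by one prime and those over $i>\beta n$ by two. Then $\ell_0-t=\bar\ell'+\bar\ell''$. Put $m''=\sup_{\mathcal A}(\bar D''+\mathsf E_{\mathrm Q}D)$, so that $|m-m''|\le\|\bar D'\|$. Conditioning on the first group shows that replacing $m$ by $m''$ changes the left side of (13) by at most $C\,\mathsf E_{\mathrm Q}\|\bar D'\|\le C\beta^{1/2}$.

Next condition on the second group. The Berry–Esseen error for $\bar\ell'$ is $O\{\theta/(a\beta^{1/2})\}=o(1/a)$. With $\varphi$ the standard normal density, this gives
$$a\,\mathsf E_{\mathrm Q}[g(m'');\ \ell_0-t\in\mathcal I]=|\mathcal I|\,\mathsf E_{\mathrm Q}\big[g(m'')\,\beta^{-1/2}\varphi\{\bar\ell''/(a\beta^{1/2})\}\big]+o(1).$$
By Step 2, $\bar\ell''/a$ is asymptotically $\mathrm N(0,1-\beta)$ and independent of $m''$. So the right side tends to $(2\pi)^{-1/2}|\mathcal I|\lim\mathsf E_{\mathrm Q}g(m'')$. Letting $\beta\to0$ proves (13).

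Thus $a$ times the law of $(\ell_0-t,m)$ converges, on bounded ranges of the first coordinate, to $(2\pi)^{-1/2}dy\otimes\mathcal L(m_\infty)$. Step 3 controls the remaining range. For $t'=t+o(1)$, the expectation in (12) multiplied by $a$ therefore tends to
$$(2\pi)^{-1/2}\,\mathsf E\int_{-m_\infty}^\infty e^{-y}dy=(2\pi)^{-1/2}\,\mathsf Ee^{m_\infty}.$$
Together with (9) this proves (b). $\square$

**LEMMA 3.3** *Let $V(p),V(p')\ge\log n$ and $t,t'\sim a^2/2$. Then*
$$\mathrm P\{\epsilon Z^0(x,p)>(2t)^{1/2},\ \epsilon'Z^0(x',p')>(2t')^{1/2}\}\le Ca^{-1}(e^{-t}+e^{-t'})e^{-c\varrho},$$
*where $\varrho=a^2\min\{1,\ |x-x'|^2/h^2+|s(p)-s(p')|\}$ if $\epsilon=\epsilon'$, and $\varrho=a^2$ otherwise.*

**Proof.** By (8) the two events are $\{\ell>t\}$ and $\{\ell'>t'\}$ for log-likelihood ratios $\ell=\sum g_i(U_i)$ and $\ell'=\sum g_i'(U_i)$. Their summands are uniformly bounded and their variances are of order $a^2$. Their correlation under $\mathrm P$ is
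$$\epsilon\epsilon'\rho\,e^{-|s(p)-s(p')|/2},\qquad\rho=\frac{\sum w_i(x)w_i(x')}{\{\sum w_i^2(x)\sum w_i^2(x')\}^{1/2}}\in[0,1].$$

Put $v=(x'-x)/h$. We claim that $1-\rho\ge c\min(1,|v|^2)$, and check this along subsequences using (D). If $v\to0$ with direction tending to $e$, then $(1-\rho^2)/|v|^2\to e^\top\Sigma e>0$. If $v$ has a nonzero limit, then $\rho$ has a limit below 1, since $K$ is not periodic. For large $|v|$ we have $\rho=0$. It follows that $\operatorname{Var}(\ell-\ell')\ge c\varrho$.

Let $\tilde\ell=(\ell+\ell')/2$ and $\tilde t=(t+t')/2$. Since $e^{g_i}$ and $e^{g_i'}$ are probability densities,
$$M:=\mathsf Ee^{\tilde\ell}\le\exp\Big\{-\tfrac12\sum_i\mathsf E(e^{g_i/2}-e^{g_i'/2})^2\Big\}\le e^{-c\operatorname{Var}(\ell-\ell')}\le e^{-c\varrho}.$$
With $d\tilde{\mathrm Q}=M^{-1}e^{\tilde\ell}d\mathrm P$, the probability in question is at most
$$\mathrm P(\tilde\ell>\tilde t)=Me^{-\tilde t}\,\mathsf E_{\tilde{\mathrm Q}}[e^{-(\tilde\ell-\tilde t)};\ \tilde\ell>\tilde t].$$

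If $\epsilon=\epsilon'$, then $\operatorname{Var}\tilde\ell\ge ca^2$. The same holds under $\tilde{\mathrm Q}$, whose marginal densities are bounded below. The last expectation is then at most $C/a$, by the Berry–Esseen bound. If $\epsilon\ne\epsilon'$, bound it by 1 and absorb a factor $a$ into $e^{-ca^2}$. $\square$

**Proof of Lemma 2.1.** Use the coordinates $(v,\tau)=(ax/h,\,a^2s(p))$, and let
$$\mathcal E=(a/h)J\times a^2s(T_n^*)\times\{\pm1\}.$$
For $\mathcal B\subset\mathcal E$, let $A(\mathcal B)$ be the event that the bound is violated somewhere on $\mathcal B$. A *cell* $e$ is a nonempty part of $\mathcal E$ given by one sign and one unit lattice cube. Its weight is $\mu_e=a^{-1}e^{-t_e}$, where $t_e$ is any value of the threshold on $e$.

There are $O(a^4)$ cells over each unit $v$-cube, and each has weight $h^{d+o(1)}$. So the cells within bounded distance of the boundary of $(a/h)J$ have total weight $o(1)$. By Lemma 3.1(ii), $\sum\mu_e\le C\Lambda+o(1)=O(1)$.

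Fix a large square integer $R$, and write $o_R(1)$ for terms that vanish as $n\to\infty$ and then $R\to\infty$. In each coordinate remove periodic slabs of width $R^{1/2}$, leaving intervals of length $R$. By averaging over integer translations, the slabs can be placed so that the removed weight is $O(R^{-1/2})$. Remove also the boxes cut by the boundary of $(a/h)J$.

What remains is a union of boxes $\mathcal B$, each the product of a $v$-cube of side $R$, a set $B$ of $\tau$-values, and a sign. In each cell choose a $C/R$-dense product subset with at most $R^{d+1}$ points. Let $\mathcal B'\subset\mathcal B$ be the resulting finite set.

By Lemma 3.2(a), a removed cell has probability $O(\mu_e)$. Apply Lemma 3.2(b) to a retained cell and to its subset. Since $e^{D_\infty}$ is continuous with integrable supremum on the unit cube, discretisation loses probability $o_R(1)\mu_e$. Hence
$$\mathrm P\{A(\mathcal E)\}=\mathrm P\Big\{\bigcup A(\mathcal B')\Big\}+o_R(1),\qquad\sum\mathrm P\{A(\mathcal B')\}=\sum\mathrm P\{A(\mathcal B)\}+o_R(1).\tag{14}$$

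Lemmas 3.2(b) and 3.1(i), (iii) give
$$\mathrm P\{A(\mathcal B)\}=\{1+o_R(1)\}\,C_Ka^{-1}\int_{\text{cube}}\mathsf E\sup_{\tau\in B}e^{\zeta(\tau)-t^\epsilon}\,dv .$$
The quantity $\Lambda$ is $C_Ka^{-1}$ times the same integral over all $v$, with the supremum over all $\tau$, summed over the signs. By subadditivity and Lemma 3.1(i), removal and discretisation change these expressions by $o_R(1)$ in total. After that, Lemma 3.1(ii) bounds the failure of additivity in $\tau$ by $CR^2e^{-\sqrt R/8}\sum\mu_e$. Thus
$$\sum\mathrm P\{A(\mathcal B)\}=\Lambda+o_R(1).\tag{15}$$

We now use Theorem 1 of Arratia et al. (1989). If each of finitely many events $A_j$ is independent of the family outside a neighbourhood $\mathcal N_j\ni j$, then
$$\Big|\mathrm P\Big(\bigcap A_j^c\Big)-e^{-\sum\mathrm P(A_j)}\Big|\le\sum_j\sum_{k\in\mathcal N_j}\mathrm P(A_j)\mathrm P(A_k)+\sum_j\sum_{k\in\mathcal N_j\setminus\{j\}}\mathrm P(A_j\cap A_k).$$
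Apply this to the events $A(\mathcal B')$. Call two boxes neighbours if their $v$-distance is at most $Ca$. For large $C$, boxes that are not neighbours involve disjoint sets of the $U_i$.

A neighbourhood contains $O(a^{d+4})$ cells, so the first double sum is at most $h^{d+o(1)}$. Points of equal sign in distinct boxes are at least $R^{1/2}$ apart. By Lemma 3.3, the second double sum is therefore at most
$$CR^{2d+2}\big(e^{-c\sqrt R}+a^{d+4}e^{-ca^2}\big)\sum\mu_e=o_R(1).$$
With (14) and (15), this proves the lemma for almost every design. Dominated convergence removes the conditioning. $\square$

It remains to compare the observed field with $S^0$.

**LEMMA 3.4** *Assume (A1)–(A4) and fix $c_0>0$. With probability tending to one, the following statements hold uniformly in $x\in J$ and $p\in T$.*

*(a) If $c_0\log n\le V(p)\le n^{\delta/4}$, then $|S_n\{x,l_p(x)\}-S^0(x,p)|\le C$ and $|b_n(x,p)|\le n^{-c}$.*

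*(b) If $V(p)>n^{\delta/4}$, then*
$$S_n\{x,l_p(x)\}-S^0(x,p)=\sigma\{b_n+O(n^{-c})\},\qquad S^0-p\sum w_i=O(a\sigma).$$
*In this range, $Z(S;x,p)=(S-p\sum w_i)/\sigma+O(n^{-c})$ whenever $S-p\sum w_i=O(a\sigma)$.*

**Proof.** At these levels $|s(p)|\le\log n$. So (A4) gives
$$|F\{l_p(x)|X_i\}-p|\le n^{-\delta/2}p(1-p)\quad\text{whenever }w_i(x)>0.\tag{16}$$
Hence $|b_n|\le Cn^{-\delta/2}V^{1/2}$, which is the second claim in (a).

The two sums differ only through observations with $|X_i-x|\le Ch$ and $|U_i-p|\le n^{-\delta/2}p(1-p)$. In case (a), each such set lies in one of $n^C$ fixed rectangles with expected count $O(n^{-\delta/4})$. A given rectangle contains $k$ or more points with probability $O(n^{-k\delta/4})$. Taking $k$ large proves (a).

For (b), consider the functions of one observation
$$w(x),\quad w^2(x),\quad w(x)\{\mathbf 1(Y\le y)-\mathbf 1(U\le p)\},\quad w(x)\{\mathbf 1(p<U\le p')-(p'-p)\},$$
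with $x\in J$, $y\in\mathbb R$ and $0\le p\le p'\le1$. Grids in $x,p,p'$ and in the quantiles of $Y$ cover this class by $n^C$ uniformly bounded brackets of $L^1$-size $O(1/n)$. Apply Bernstein's inequality to their endpoints. With probability tending to one, every $g$ in the class then satisfies
$$\Big|\sum_i(g_i-\mathsf Eg)\Big|\le C\{(n\,\mathsf Eg^2\log n)^{1/2}+\log n\}.\tag{17}$$

For the third function with $y=l_p(x)$, we have $n\mathsf Eg=\sigma b_n$, and (16) gives $n\mathsf Eg^2\le Cn^{-\delta/2}V$. This proves the first claim in (b). The fourth function gives the second claim. Since $N>n^{\delta/4}$ here, the first two functions and (A2) give
$$\sum w_i=Nf_X(x)\{1+O(n^{-c})\},\qquad p(1-p)\sum w_i^2=\sigma^2\{1+O(n^{-c})\}.\tag{18}$$
By (6), it follows that $\kappa(\theta)=\theta p\sum w_i+\frac12\theta^2\sigma^2\{1+O(n^{-c})\}$ for $\theta=O(a/\sigma)$. By concavity, the maximiser in the definition of $Z$ lies in this range. This gives the last claim. $\square$

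**Proof of Theorem 2.1.** For large $n$, $\Lambda_n$ is continuous and strictly decreasing on $[a/2,\infty)$. Since $1\le\Theta_n(T_n^\circ)\le Ca^4$ and $b_n=o(a)$, we have $\log\Lambda_n(u)=(a^2-u^2)/2+o(a^2)$ for $u\asymp a$. Hence the root exists, is unique, and satisfies $u_n\sim a$.

Put $u=u_n+z/a$. Then $\Lambda_n(u)\to2e^{-z}$. If $a\sup|b_n|\to0$, solving $\Lambda_n(u_n)=2$ gives (5). For each $(x,p)$, one of the two signs satisfies $(u-\epsilon b_n)^2\le u^2$. Therefore
$$h^{-d}a^{d-1}\Theta_n(T_n^\circ)e^{-u^2/2}=O(1).\tag{19}$$
We divide the levels into three ranges.

*Levels with $V(p)<c_0\log n$.* Consider the lower tail; the upper tail is symmetric. Let $p_*<1/2$ solve $V(p_*)=c_0\log n$. If $T_n$ contains a level $p<p_*$, then $p_*\in T$ for large $n$. We have $\kappa(\theta)\ge\theta p\sum w_i$. So monotonicity and (16) give
$$\tfrac12Z_n^2(x,p)\le\max\Big\{S_n(x,l_p(x)),\ p\sum w_i\Big\}\le\max\{S^0(x,2p_*),\ Cc_0\log n\}.$$
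Cover $J$ by $O(h^{-d})$ cubes of side $h$. On each cube, $S^0(x,2p_*)$ is at most $\|K\|_\infty$ times a binomial count with mean at most $Cc_0\log n$. For small $c_0$, the Chernoff bound shows that this exceeds $a^2/8$ with probability at most $e^{-a^2}=h^{2d}$. We fix $c_0$ so small that also $Cc_0\log n\le a^2/8$. Then $|Z_n|\le a/2$ on this range, with probability tending to one.

*Levels with $c_0\log n\le V(p)\le\rho_n\log n$.* Call this part of $T_n$ the set $B_n$. By (A6), we can let $\rho_n\to\infty$ so slowly that $\Theta_n(B_n)=o\{\Theta_n(T_n^\circ)\}$ and $\rho_n\log n\le n^{\delta/4}$. By Lemma 3.4(a) and (8), $|Z_n|>u$ on this range implies $|Z^0|>u-C/a$.

By Lemma 3.1(ii), $a^2s(B_n)$ meets at most $C\Theta_n(B_n)$ unit intervals. So Lemma 3.2(a) bounds the conditional probability of an exceedance by
$$Ch^{-d}a^{d-1}\Theta_n(B_n)e^{-u^2/2}.$$
This tends to zero by (19). Since $ab_n\to0$ on $B_n$, the same expression bounds the contribution of $B_n$ to $\Lambda_n(u)$.

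*The remaining levels $T_n^*$.* Where $V>n^{\delta/4}$, Lemma 3.4(b) gives $Z_n=Z^0+b_n+O(n^{-c})$. Elsewhere, Lemma 3.4(a) and (8) show that passing from $Z_n$ to $Z^0$ moves the threshold by $O(V^{-1/2})=o(1/a)$, and there $b_n=o(1/a)$.

Hence there is a nonrandom sequence $\eta_n\to0$ with the following property. Up to probability $o(1)$, the event $\{\sup_{J\times T_n^*}|Z_n|\le u\}$ lies between the two events of Lemma 2.1 with
$$t^\epsilon=\tfrac12(u-\epsilon b_n\pm\eta_n/a)^2 .$$
By (A5), these thresholds satisfy the conditions of that lemma. For both of them $\Lambda=\Lambda_n(u)+o(1)\to2e^{-z}$. This proves (4). $\square$

**Proof of Theorem 2.2.** Decrease $\delta$ in (A3) so that $\delta/4<\gamma$. Put $H_n(x,p)=S_n\{x,l_p(x)\}-p\sum w_i$. By Lemma 3.4(b),
$$H_n/\sigma=Z_n+O(n^{-c})=O(a).$$

Let $|s(p')-s(p)|\le CaV(p)^{-1/2}$. By (17), the centred pivotal sum $S^0-p\sum w_i$ changes between $p$ and $p'$ by
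$$O\{(aV^{1/2}\log n)^{1/2}+\log n\}=O(\sigma n^{-c}).$$
By (A5), $\sigma b_n$ changes by $o(\sigma/a)$. Thus $H_n(x,p')-H_n(x,p)=o(\sigma/a)$ uniformly, with probability tending to one.

Let $k=O(a)$, fix $\eta>0$, and put
$$p_\pm=p+\{\sigma k-H_n(x,p)\pm\eta\sigma/a\}\Big/\sum w_i .$$
These levels lie in the range just considered, and
$$S_n\{x,l_{p_\pm}(x)\}=p\sum w_i+\sigma k\pm\eta\sigma/a+o(\sigma/a).$$
So any point $y$ at which $S_n(x,\cdot)$ passes the value $p\sum w_i+\sigma k$ lies between $l_{p_-}(x)$ and $l_{p_+}(x)$. By (A7),
$$l_{p_\pm}(x)-l_p(x)=(p_\pm-p)\{1+O(n^{-c})\}/f\{l_p(x)|x\}.$$
Using (18) and letting $\eta\to0$, we obtain, uniformly,
$$r(x,p)\{y-l_p(x)\}/\lambda(K)^{1/2}=k-Z_n(x,p)+o_{\mathrm P}(1/a).\tag{20}$$
The theorem is the case $k=0$. $\square$

**Proof of Corollary 2.1.** Monotonicity of $\Lambda_n$ gives $|\hat u_n-u_n|\le\sup|\hat b_n-b_n|=o_{\mathrm P}(1/a)$. The function $y\mapsto Z[S_n(x,y);x,p]$ is nondecreasing and right-continuous. So the coverage event is exactly $\{\sup|Z_n|\le u\}$, and (4) applies. The expansion of the endpoints follows from Lemma 3.4(b) and from (20) with $k=\pm u+O(n^{-c})$. $\square$

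## 4 Application

Consider the location–scale model $Y=m(X)+\varsigma(X)e$. Let $m$, $\varsigma>0$ and $f_X>0$ be three times continuously differentiable near $J$. Let $e$ be independent of $X$, with a normal, logistic or Student distribution $F_e$ and density $f_e$.

With $y=F_e^{-1}(p)$, we have $F\{l_p(x)|x'\}=F_e(y')$, where $|y'-y|\le C|x-x'|(1+|y|)$. For all three families,
$$\frac{(1+|y|)f_e(y)}{p(1-p)}\le C\{1+|s(p)|\},\qquad\frac{p(1-p)|f_e'(y)|}{f_e^2(y)}\le C,\qquad\frac{dy}{ds}\le C(1+|y|).$$
The first bound gives (A4) with $T=(0,1)$, and the second gives (A7). For small $|x-x'|$ and $1\le k\le3$, we also have $(1+|y|)^k|f_e^{(k-1)}(y')|\le C\{p(1-p)\}^{1/2}$. Together with the third bound, this makes the Hessian of $\Gamma$ bounded and Lipschitz.

For a symmetric kernel satisfying (A1), Theorem 2.1 therefore holds over all $0<p<1$ whenever
$$nh^d/\log n\to\infty\qquad\text{and}\qquad nh^{d+4}/\log n\to0 .$$

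For $d=1$ and the quartic kernel, $\Sigma=3$. If moreover $nh^5\log n\to0$, the critical value for all levels may be taken as
$$u=a+\frac1a\log\frac{\sqrt3\,a^2\log(nh/\log n)}{\pi\,|\log(1-\alpha)|},\qquad a=\{2\log(1/h)\}^{1/2}.$$
It contains no unknown quantity. A parametric model for the whole conditional distribution, such as that of wages given age, can then be rejected when none of its members has all its quantile curves inside the band. Under the assumptions above, this test has asymptotic level at most $\alpha$. Our results are limit statements, and we make no claim about the speed of convergence in (4).
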